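# On the Minimum Age of Information in Long Lines of Non-Preemptive Exponential Links With Packet Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates arrive at a source as a Poisson process and reach their destination through a line of $n$ links. Transmission times are independent and exponential with a common rate $\mu$. A transmission cannot be interrupted, but every node may discard, replace or delay the packets it holds. We show that the smallest *average age* over all causal packet management policies is $(n+(c_*+o(1))\ln n)/\mu$ as $n\to\infty$, where $c_*\approx0.7491$ is given by an explicit series. Rules in which a node looks a fixed number of links upstream approach this constant. The simplest, which never starts a transmission while receiving, guarantees the constant $3\sqrt3/(2\pi)\approx0.8270$. Some upstream sensing is necessary. If a node knows only the packets it has received and its own transmissions, the average age exceeds $n/\mu$ by at least a fixed power of $n$, even with unlimited packet headers.

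## I. Introduction

Many monitoring systems deliver their measurements through a chain of relays. The receiver wants its latest measurement to be recent, a requirement quantified by the *age of information*: the current time minus the largest time stamp received so far [1].

Costa, Codreanu and Ephremides [2] showed that *packet management* sharply reduces the age on a single congested link whose transmissions cannot be interrupted. They analyzed a bufferless scheme (M/M/1/1), a scheme with one waiting place (M/M/1/2), and a scheme in which a new arrival replaces the waiting packet (M/M/1/2\*). On a path, the problem recurs at every hop, because a fresh packet can catch up with an older one and wait behind it. We ask how small packet management can make the age on a long path, and what a relay must know to achieve this.

We consider $n$ non-preemptive links with independent exponential transmission times of rate $\mu$, fed by Poisson arrivals of fixed rate $\lambda>0$. Crossing the line takes at least $n/\mu$ on average under any policy, so only the *excess* of the average age over $n/\mu$ can be controlled. We study three classes of policies as $n\to\infty$.

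**(i)** Every causal policy, even a centralized one, has excess at least $(c_*-o(1))(\ln n)/\mu$, where
$$c_*=\frac{3\sqrt3}{2\pi}\left(1-\sum_{k=1}^{\infty}\frac{1}{2^{k+1}(4^k-2^k+1)}\right).$$

**(ii)** An explicit *look-back* policy, in which each node observes the $R$ preceding links, has excess at most $(c_R+o(1))(\ln n)/\mu$, where $c_R\downarrow c_*$. Hence the bound in (i) is sharp.

**(iii)** Every *local* policy, in which a node knows only its received packets and its own transmissions, has excess at least $n^{\kappa}/\mu$ for an absolute constant $\kappa>0$. This class contains the three schemes of [2], applied at every hop.

The logarithm has a simple origin. After $t$ hops, the surviving packets are about $\sqrt t$ apart, and each meets a neighbor at a rate of order $1/t$. A meeting costs a constant if the older packet is stopped at the right moment. A local policy cannot recognize that moment, because news of the fresher packet cannot overtake the older one.

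### A. Related Work

For exponential links with preemption, Bedewy, Sun and Shroff [3] proved that serving the freshest packet first is optimal. Yates [4] computed the resulting age on a line, which is $1/\lambda+n/\mu$. Without preemption, [3] shows that freshest-first service is optimal among work-conserving policies and within $(2n-1)/\mu$ of the optimum. That policy is local, so (iii) applies to it. Exact analyses of non-preemptive tandems treat fixed policies, giving the average age for two or three servers [5], [6] and a recursion for the mean peak age [7]. The benefit of deliberate waiting on one link was shown in [8], [9].

We measure the area under the age curve through delivery times, as in [3]. Loss networks in tandem were connected with coalescing random walks in [10]. We use the Karlin–McGregor formula [11] and adapt the density argument of Bramson and Griffeath [12]. Lemma 8 is a simple estimate of the kind studied in the capture problems of [13], [14].

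### B. Organization

Section II describes the model and the policies. Section III expresses the average age through the time that information spends stalled. Section IV proves the results, with one subsection for each class of policies. Section V evaluates the constants, and Section VI concludes.

## II. Problem Statement and System Model

The nodes are $0,\dots,n$, and link $x$ leads from node $x$ to node $x+1$. Starting from an empty system at time $0$, packets arrive at node $0$ as a Poisson process of rate $\lambda$. Each is stamped with its arrival time. We choose the time unit so that $\mu=1$.

Each link has an independent Poisson *clock* of rate one. It carries at most one packet at a time, and a transmission, once started, ends at the next ring of its clock. A node can transmit only packets it has received.

**Definition 1 (Age of Information).** Let $U_x(s)$ be the largest time stamp received by node $x$ up to time $s$, or $0$ if there is none. The *age* at the destination is $s-U_n(s)$.

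The three classes of policies are as follows.

**(i)** An *arbitrary* policy chooses when to start transmissions and which packets to send. It may use the past of the whole network, independent randomization and unlimited storage, and it may depend on $n$.

**(ii)** Under the *look-back policy* $\pi_R$, with $R\ge1$, node $x$ keeps only its freshest packet. It starts sending that packet as soon as link $x$ is idle, $U_x>U_{x+1}$, and no link $x-d$ with $1\le d\le R$ carries a time stamp $U$ satisfying
$$U-U_{x+1}>2^{d-1}(U_x-U_{x+1}).\tag{1}$$
Deliveries precede decisions, and simultaneous decisions are taken in order of increasing $x$. For $d=1$, condition (1) holds whenever link $x-1$ is busy. Thus $\pi_1$ only says: *do not start transmitting while receiving*.

**(iii)** Under a *local* policy, a node may write an arbitrary header on a packet when its transmission starts. Its decisions and headers depend only on the packets and headers it has received, their reception times, the completion times of its own transmissions, and a common random seed. The seed is independent of the arrivals and clocks.

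It is convenient to continue the line beyond node $n$. There $\pi_R$ follows the same rule, and any other policy never transmits. This does not change $U_n$.

*Notation.* An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every negative power of the large parameter, which is $t$ or $N$. Polynomially many such events hold simultaneously. We write $Y\prec a$ if, for every $\varepsilon>0$, w.o.p. $Y\le t^{\varepsilon}a$, and likewise with $N$. The quantities concerned have polynomially bounded second moments, so the exceptional events are negligible in expectations. Implied constants may depend on $\lambda$, $R$ and a cutoff $K$ introduced below, but not otherwise on the policy or on the choice of time origin.

## III. Metrics for Age of Information

### A. Average Age

The *average age* of a policy $\pi$ is
$$\Delta_n(\pi)=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E[s-U_n(s)]\,ds .$$
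Let $F_x(u)$ be the first time $s\ge u$ at which $U_x(s)\ge u$. Since $s-U_n(s)=\int_0^s\mathbf 1\{F_n(u)>s\}\,du$, we have
$$\int_0^\tau(s-U_n(s))\,ds=\int_0^\tau\big(\min\{F_n(u),\tau\}-u\big)\,du.\tag{2}$$

### B. Stalled Time

**Definition 2 (Front).** For a *label* $u>0$ and a time $s\ge u$, the *front* $u$ is at the node
$$X_s(u)=\max\{x:U_x(s)\ge u\},$$
or at node $0$ if this set is empty. The front is *active* if link $X_s(u)$ carries a time stamp at least $u$, and *stalled* otherwise. We write $W_u[a,b]$ for its stalled time during $[a,b]$.

Fronts are ordered: $X_s(u)\ge X_s(v)$ for $u<v$. Let $\langle\cdot\rangle_\tau$ denote the average over $u\in[0,\tau]$.

**Lemma 1.** *Uniformly over policies, as $n\to\infty$,*
$$\limsup_\tau\langle\mathbb EW_u[u,u+n/2]\rangle_\tau-o(1)\le\Delta_n(\pi)-n\le\limsup_\tau\langle\mathbb EW_u[u,F_n(u)]\rangle_\tau .$$

*Proof.* An active front stays active until its clock rings. Its active times $S_0,\dots,S_{n-1}$ are therefore independent unit exponentials. (If it stalls forever, we supply the missing ones independently.) We have
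$$F_n(u)-u=\sum_xS_x+W_u[u,F_n(u)],$$
so (2) gives the upper bound.

For the lower bound, count stalled time only until $\min\{F_n(u),u+n/2\}$. This amount is bounded, so the effect of the truncation in (2) vanishes as $\tau\to\infty$. It differs from $W_u[u,u+n/2]$ only if $\sum_xS_x\le n/2$, which has exponentially small probability. ∎

We give each front an independent auxiliary unit-rate clock that runs only while it is stalled. Its jumps and auxiliary rings together form a unit-rate Poisson process, its *completed walk*. The expected number of auxiliary rings equals the expected stalled time. Two completed walks evolve independently until their fronts are active on the same link.

## IV. Characterizing the Average Age for the Three Classes of Policies

We compare the fronts with coalescing random walks. Put one particle on every site of $\mathbb Z$, and move all particles at $x$ to $x+1$ whenever clock $x$ rings. Negative sites receive additional independent clocks. A front never overtakes a particle that is level with or ahead of it.

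The particles on one site form a *group*, whose *mass* is their number. A *gap* is the distance between successive groups. The *density* of a quantity is its expected amount per site, which is well defined by translation invariance.

Let $q_T(d)$ be the probability that two particles at distance $d$ meet within time $T$. The reflection principle gives
$$|q_T(d)-q_T(d')|=O(|d-d'|/\sqrt T).\tag{3}$$
For large $t$, we use the scales
$$T=t^{0.96},\qquad H=\lceil t^{0.6}\rceil,\qquad \ell=t^{0.485},\qquad h=t^{0.4}.$$
Three successive groups form a *triple* if both gaps are at most $\ell$. Two successive groups form an *isolated pair* if their gap $d$ lies in $(3h,\ell]$ and both neighboring gaps exceed $\ell$. We write $\alpha$ for the mass of the leading group and $\beta$ for that of the following group.

**Lemma 2.** *At time $t$, the following hold.*

*(a) Mergers occur at rate $O(t^{-3/2})$ per site. Groups of mass at most $h$, and gaps at most $3h$, have density $O(h^2t^{-3/2})$. Triples have density $O(\ell^3t^{-2})$. In any region of polynomial size, masses are $\prec\sqrt t$, and displacements differ from $t$ by $\prec\sqrt t$.*

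*(b) Let $f$ be almost everywhere continuous and homogeneous of degree one, with $0\le f(\alpha,\beta)\le\alpha+\beta$. The sum of $f(\alpha,\beta)q_T(d)$ over isolated pairs has density $(I(f)+o(1))T/t$, where*
$$I(f)=\frac{9\sqrt3}{2\pi}\int_0^1f(p,1-p)\frac{p(1-p)}{(1-p+p^2)^3}\,dp .$$

*Proof.* Let $\xi(x)$ be the smallest starting site whose particle is at or beyond $x$ at time $t$. The mass at $x$ is $m(x)=\xi(x+1)-\xi(x)$. Going backward in time, $\xi(x)$ is the endpoint of a walk that starts at $x$ and steps from $z$ to $z-1$ at the rings of clock $z-1$. These walks are independent until they meet.

Let $p_t$ be the Poisson mass function with mean $t$. The Karlin–McGregor formula [11] states that, for $x_1<\dots<x_k$ and $y_1<\dots<y_k$,
$$\mathbb P\big(\xi(x_i)=y_i\text{ for all }i\big)=\det[p_t(x_i-y_j)].\tag{4}$$
Since $p_t(j-1)=p_t(j)j/t$, consecutive sites give Vandermonde determinants. For integers $\alpha,\beta\ge1$,
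$$\mathbb P(m(0)=\alpha)=\frac\alpha t\sum_jp_t(j)p_t(j+\alpha),\tag{5}$$
$$\mathbb P(m(1)=\alpha,\ m(0)=\beta)=\frac{\alpha\beta(\alpha+\beta)}{t^3}\sum_jp_t(j)p_t(j+\alpha)p_t(j+\alpha+\beta).\tag{6}$$

*(a)* The merger rate is the sum of (6) over $\alpha,\beta$, which is $O(t^{-3/2})$. The right side of (5) is $O(\alpha t^{-3/2})$, which gives the bound for small masses. A gap of at most $3h$ closes within time $h^2$ with probability bounded below, and each merger closes one gap. This gives the bound for small gaps.

If sites $0$ and $1$ are occupied and another group is within distance $L$, then the backward walks from $0,1,2,L+2$, or those from $-L,0,1,2$, do not meet. Apply row operations to (4), so that its rows become shifts of $p_t$, of its first and second differences, and of $p_t(\cdot+L)-p_t$. Their $\ell^1$ norms are at most $1$, $t^{-1/2}$, $2/t$ and $Lt^{-1/2}$. The sum of the determinant over ordered endpoints is at most the product of these norms. Such mergers therefore occur at rate $O(L/t^2)$.

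With probability bounded below, the outer groups of a triple meet within time $\ell^2$ without separating by more than $4\ell$. The first merger within the triple then has a third group within distance $4\ell$. Each merger is counted in this way for at most two triples, so triples have density $O(\ell^2\cdot\ell/t^2)$. The last statement in (a) follows from Poisson tail bounds.

*(b)* By (6) and the central limit theorem with convergence of moments, the sum of $f$ over mergers accumulates at time $s$ at rate $(1/s)$ times
$$\frac1{2\pi\sqrt3}\int_0^\infty\!\!\int_0^\infty f(\alpha,\beta)\,\alpha\beta(\alpha+\beta)e^{-(\alpha^2+\alpha\beta+\beta^2)/3}\,d\alpha\,d\beta+o(1).$$
Substituting $(\alpha,\beta)=(zp,z(1-p))$ and integrating over $z$ shows that the leading term is $I(f)$. The sum over mergers in $[t,t+T]$ thus has density $(I(f)+o(1))T/t$.

Each of these mergers closes a gap present at time $t$. Since $\ell=t^{0.005}\sqrt T$, gaps larger than $\ell$ stay open w.o.p. Up to a negligible error, an isolated pair therefore contributes $f(\alpha,\beta)q_T(d)$ in conditional expectation. By (a), all other gaps contribute at most
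$$t^{1/2+\varepsilon}\,O(h^2t^{-3/2}+\ell^3t^{-2})=O(t^{-0.045+\varepsilon}),$$
whereas $T/t=t^{-0.04}$. ∎

The cost of a meeting will be described by
$$\varphi(k)=k\alpha+2^{-k}(\alpha+\beta),\qquad g_R(\alpha,\beta)=\min_{0\le k<R}\varphi(k),\qquad g=g_\infty .$$
Since $\varphi(k-1)-\varphi(k)=2^{-k}(\alpha+\beta)-\alpha$, the minimum is attained at the largest integer $r<R$ with $2^r\alpha<\alpha+\beta$. Moreover,
$$g_R(p,1-p)=1-\sum_{k=1}^{R-1}(2^{-k}-p)^+ .$$
The function $\Psi(p)=p^3/(6(1-p+p^2))$ satisfies $\Psi''(p)=p(1-p)/(1-p+p^2)^3$, with $\Psi(0)=\Psi'(0)=0$ and $\Psi'(1)=1/3$. Integration by parts gives
$$c_R:=I(g_R)=\frac{3\sqrt3}{2\pi}\left(1-\sum_{k=1}^{R-1}\frac1{2^{k+1}(4^k-2^k+1)}\right),\qquad I(g)=c_*.\tag{7}$$

### A. Arbitrary Policies

#### 1) Preliminary Calculations

We first show that no policy can resolve a meeting at a cost much below $g$.

**Lemma 3.** *Fix $K\ge1$, and let $\alpha,\beta>0$ satisfy $1/K\le\alpha/\beta\le K$. Suppose that fronts $u<v$ are at distance $D_0\ge K+2$ at time $s$. Put $C=\alpha W_u[s,s+T]+\beta W_v[s,s+T]$. Conditionally on the past, every policy satisfies*
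$$(1+O(T^{-1/4}))\,\mathbb EC\ge g(\alpha,\beta)q_T(D_0)-O(T^{-1/4})(\alpha+\beta).$$

*Proof.* Measure time from $s$, and let $D=X(u)-X(v)$. Let $\sigma$ be the first time that front $v$ jumps to the node of front $u$ while $u$ is stalled. Before $\sigma$, whenever $D=0$, front $u$ is active and front $v$ is stalled. Indeed, the transmission in progress began before $v$ arrived, and it cannot be interrupted.

Let $r$ be the minimizer described above for $R=\infty$. Then $r\le K$ and
$$(r+1)\alpha<g=\varphi(r)\le(r+2)\alpha.\tag{8}$$
Define
$$V^a(D)=\varphi(\min\{D,r\}),\qquad V^s(D)=\min\{\alpha D,g\}.$$
Before $\sigma$, let $V$ equal $V^a(D)$ when $u$ is active and $V^s(D)$ when $u$ is stalled. Set $V_\sigma=V^s(0)=0$. Since $V^a\ge g\ge V^s$, starting a transmission never decreases $V$. The drift of $V$ plus the accumulated cost is nonnegative in each possible case.

- If both fronts are active, the drift is at least $V^a(D-1)+V^s(D+1)-2V^a(D)$. This is zero by (8) and the identity $2\varphi(k)=\varphi(k-1)+(k+1)\alpha$.
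- If only $u$ is active, the drift is at least $\beta+V^s(D+1)-V^a(D)$. This equals $(1-2^{-D})(\alpha+\beta)$ for $D\le r$, and $\beta$ otherwise.
- If $u$ is stalled, the drift is at least $\alpha+V^s(D-1)-V^s(D)\ge0$.

Initially $V=g$. Also $V\le\alpha+\beta$ always, and $V\le g$ when $D\ge r$. Optional stopping gives
$$\mathbb EC\ge g-g\,\mathbb P(\sigma>T)-(\alpha+\beta)\,\mathbb P(\sigma>T,\ D_T<r).\tag{9}$$

Let $\widehat D$ be $D_0$ plus the difference of the two completed walks, continued independently after $\sigma$. It is a symmetric random walk. Before $\sigma$, the difference $|D-\widehat D|$ is at most the number of auxiliary rings. Put $k=\lceil T^{1/4}\rceil$. The probability $\delta$ of at least $k$ such rings satisfies $(\alpha+\beta)\delta\le(1+K)\mathbb EC/k$.

If there are fewer than $k$ auxiliary rings and $\sigma>T$, then $\widehat D$ stays above $-k$. Hence (3) and the local limit theorem give
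$$\mathbb P(\sigma>T)\le1-q_T(D_0)+O(k/\sqrt T)+\delta,$$
$$\mathbb P(\sigma>T,\ D_T<r)\le O(k/\sqrt T)+\delta .$$
Substitution in (9) proves the lemma. ∎

#### 2) Average Age

**Theorem 1.** *Uniformly over all causal non-preemptive policies $\pi$ in the model of Section II,*
$$\Delta_n(\pi)\ge n+(c_*-o(1))\ln n .$$

*Proof.* Since $c_*<1$, we may assume $\Delta_n(\pi)\le n+\ln n$. By Lemma 1, for all large $\tau$,
$$\langle\mathbb EW_u[u,u+n/2]\rangle_\tau\le2\ln n.\tag{10}$$
Fix $K$, put $f=g\,\mathbf 1\{1/K\le\alpha/\beta\le K\}$, and take $(\ln n)^4\le t\le n/4$.

Choose $s_0$ independently and uniformly in $[2H,\tau]$, and start the coalescing particles at time $s_0$. For $y\in[H,2H)$, associate the label $u=s_0-y$ with the particle starting at $\lfloor y\rfloor$. The law of each such label differs from the uniform law on $[0,\tau]$ by $O(H/\tau)$ in total variation. We take $\tau$ so large that this error is negligible.

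By comparison with its completed walk, a front's expected distance from its particle at time $s_0$ is at most $1+\sqrt{2H}+\mathbb EW_u[u,s_0]$. Afterwards, this distance has drift zero while the front is active, and drift at most one while it is stalled. By (10), its expectation at time $s_0+t$ is $O(t^{0.3})$. Call a label *bad* if the distance then exceeds $h$. The expected measure of the bad labels is $O(Ht^{-0.1})$.

Consider an isolated pair with $f(\alpha,\beta)>0$ whose particles all started in $[H,2H)$. Its groups correspond to label intervals of lengths $\alpha$ and $\beta$. Choose $u$ and $v$ uniformly in these intervals. The average of the cost $C$ of Lemma 3 is then exactly the integral of the stalled time over both intervals.

If neither label is bad, then $D_0\ge h$ and $|D_0-d|\le2h$, so Lemma 3 and (3) apply. Omitting the other choices of $(u,v)$ loses at most $1+K$ times the measure of the pair's bad labels.

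Different isolated pairs use disjoint labels. By Lemma 2(a), the restriction on starting sites holds w.o.p. for all pairs located in a fixed interval of length $(1-o(1))H$. Summing and using Lemma 2(b), we obtain
$$\frac{1+o(1)}H\,\mathbb E\int_H^{2H}W_{s_0-y}[s_0+t,s_0+t+T]\,dy\ge(I(f)-o(1))\frac Tt-O\!\left(T^{-1/4}+\frac h{\sqrt T}+t^{-0.1}\right).$$
The last term is $O(t^{-0.08})=o(T/t)$. Therefore
$$\langle\mathbb EW_u[u+t,u+t+T+2H]\rangle_\tau\ge(I(f)-o(1))\,T/t .$$

Sum this over successive disjoint intervals $[t,t+T+2H]$ between $(\ln n)^4$ and $n/4$. Since $H=o(T)$ and $T=o(t)$, Lemma 1 gives $\Delta_n(\pi)-n\ge(I(f)-o(1))\ln n$. Finally, $I(f)\uparrow c_*$ as $K\to\infty$. ∎

### B. Look-Back Policies

#### 1) Preliminary Calculations

Fix $R$. Under $\pi_R$, the labels $u\le U_0(s)$ whose fronts have the same position and status form an interval. We call it a *cluster*, and call its length its *mass*. A node holds at most one active and one stalled cluster. Clusters never split, and two clusters merge when one reaches a node at which the other is stalled. A cluster stalled at $x$ always has an active cluster in $[x-R,x]$.

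Lemmas 4–6 give rough bounds that control interactions of three or more clusters. Lemma 7 then matches clusters with groups.

**Lemma 4.** *There is $p_0>0$ such that, given any past and any node $x$, both of the following occur in the next unit of time with probability at least $p_0$.*

*(a) Every cluster at $x$ leaves $x$.*

*(b) If $[x-R,x]$ holds at least two clusters, a merger occurs in $[x-2R,x+1]$ while those clusters are still in $[x-R,x+1]$.*

*Proof.* Let $J=[x-2R,x-1]$, ignoring negative nodes. Divide the first half of the time unit into $M=2R(2R+1)$ equal parts. We require the following event, whose probability is bounded below.

- No packet arrives at the source, and no clock in $[x-3R,x-2R-1]$ rings.
- In each of the $M$ parts, every clock in $J$ rings and clock $x$ does not.
- In the second half, clock $x$ rings twice and no clock in $J$ rings.

No cluster enters $J$. The sum of the distances to $x$ of the clusters in $J$ is at most $M$, and it decreases during every part that begins with a busy link in $J$. If a part begins with no such link, every cluster in $J$ is held through (1) by a link in $[x-3R,x-2R-1]$, and it stays held.

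At half time, therefore, no link in $J$ is busy. This implies that $[x-R,x-1]$ holds no cluster. The two rings of clock $x$ now give (a).

For (b), suppose no merger has yet occurred in $[x-2R,x+1]$. Then there are exactly two clusters at $x$. The first ring moves one to $x+1$, and the other starts immediately. By (1) with $d=1$, the first is stalled at $x+1$ until the second ring, when they merge. ∎

**Lemma 5.** *Fix $\varepsilon>0$, and let $\sqrt N\le\Lambda\le N^2$. Follow the family of clusters that occupy a given interval of nodes at time $s$. W.o.p., either the family spans more than $\Lambda$ nodes at some time in $[s,s+N/10]$, or it consists of at most $N^\varepsilon\Lambda/\sqrt N$ clusters at time $s+N/10$.*

*Proof.* Suppose the family currently has $m>N^\varepsilon\Lambda/\sqrt N$ clusters within $\Lambda$ nodes. In particular, $m\le2\Lambda$. Its middle half contains at least $m/10$ disjoint pairs of successive clusters at distance $O(\Lambda/m)$.

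The two clusters of a pair move independently until one of them is within distance $R$ of some other cluster. With probability at least $1/2$, this happens within time $O((\Lambda/m)^2)$. By Lemma 4, with probability at least $p_0/2$, a merger occurs within distance $2R+1$ of one of the two during a round of length $O((\Lambda/m)^2)$. Charge the pair to the first such merger.

The number of charged pairs is at most $m$, and its mean is of order $m$. It is therefore of order $m$ with probability bounded below. Each merger is charged $O(1)$ times, because the clusters responsible are nearby and have not merged earlier in the round.

If all charged mergers are within the family, a fixed fraction of the family has disappeared. Otherwise, an outside cluster has come within distance $2R+2$ of the middle half. By the ordering of fronts, an outer quarter of the family has then shrunk to $O(1)$ clusters.

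Each round thus reduces $m$ by a fixed fraction with probability bounded below. At least a constant times $N^{2\varepsilon}$ rounds are available, and $O(\ln N)$ successes suffice. ∎

**Lemma 6.** *(a) At any given time, every interval of $\sqrt N$ nodes in $[N/2,3N]$ holds $\prec1$ clusters.*

*(b) Over any given interval of labels of length at most $N$, we have $\sup_uW_u[u,u+N]\prec1$.*

*Proof.* Let $P(\theta)$ be the following statement: uniformly in $s$, all fronts in $[N,2N]$ at time $s$ are stalled for time $\prec N^\theta$ during $[s,s+N/10]$. The statement $P(1)$ is trivial. We show that $P(\theta)$ implies $P(\theta-1/2)$ for $\theta=1$ and $\theta=1/2$.

Apply $P(\theta)$ at boundedly many scales and times. Together with the completed walks, it shows that fronts starting in $[N/4,3N]$ move at unit speed up to an error $\prec N^\theta$, over any given period of length $N$. Comparison with the particles also shows that w.o.p. no front below $4N$ advances more than $N/5$ nodes in a given period of length $N/10+1$.

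Let $J\subset[N/2,3N]$ be an interval of length at most $N^{\theta+\varepsilon}$. The clusters in $J$ at time $s$ come from an interval of length $O(N^{\theta+\varepsilon})$ in $[N/4,3N]$ at time $s-N/10$. The family starting in that interval keeps a span of the same order. By Lemma 5, $J$ holds $\prec N^{\theta-1/2+\varepsilon}$ clusters at time $s$.

Take a front in $[N,2N]$. All clusters that come within distance $2R+2$ of it during $[s,s+N/10+1]$ start in one such interval $J$. Hence $\prec N^{\theta-1/2+\varepsilon}$ mergers occur near it.

Whenever this front is stalled and no trial is running, start a trial of unit length. By Lemma 4, each trial produces a nearby merger with conditional probability at least $p_0$. The number of trials is therefore $\prec N^{\theta-1/2+\varepsilon}$, and it bounds the stalled time. Since $\varepsilon$ is arbitrary, $P(\theta-1/2)$ follows. We obtain $P(0)$, and the step $\theta=1/2$ also proves (a).

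For (b), every label waits $\prec1$ for the next arrival. By Lemma 4(a), it then crosses the first $N^\varepsilon$ nodes in time $\prec N^\varepsilon$. For each dyadic $M$ between $N^\varepsilon/2$ and $2N$, apply $P(0)$ at all relevant integer times. A front spends at most $2M$ time units in $[M,2M]$ and is stalled for $\prec1$ of them. Summing over the $O(\ln N)$ scales proves (b). ∎

Start the coalescing particles at a deterministic time $s_0>3H$, and write labels as $s_0-y$.

**Lemma 7.** *With probability $1-O(t^{-0.08})$, the following holds at time $s_0+t$. The clusters containing labels with $y\in[0.9H,2.1H]$ correspond, in order, to successive groups whose gaps exceed $3h$. Each cluster is within distance $h$ of its group, and the ratio of their masses is uniformly $1+o(1)$.*

*Proof.* We work with the larger range $y\in[H/2,3H]$. Lemma 6(b), the completed walks and the ordering of fronts give
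$$\sup_y|X_{s_0}(s_0-y)-y|\prec\sqrt H.\tag{11}$$
By Lemma 6(a), these labels occupy $\prec\sqrt H$ clusters at time $s_0$. Assign to each cluster the particle that starts at its node.

The particle's lead over the cluster is nonnegative. Its drift is one while the cluster is stalled, and zero otherwise. By Doob's inequality and Lemma 6(b), the probability that any lead reaches $h$ by time $s_0+t$ is at most $t^\varepsilon\sqrt H/h=O(t^{-0.08})$.

By Lemma 2(a), outside a further event of probability $O(t^{-0.08})$, all groups in the relevant region of $O(H)$ sites have mass above $h$ and gaps above $3h$. In addition, none of them has undergone a merger in the last $t^{0.82}$ time units.

Labels whose particles end in different groups are then at different nodes. If their particles end in the same group, the fronts have been within distance $h$ for a period of length $t^{0.82}=h^2t^{0.02}$. While they belong to different clusters, their distance differs from a symmetric random walk by $\prec1$. Such a walk cannot stay confined for that long, w.o.p., so they have merged.

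Thus two labels share a cluster exactly when their particles share a group. By (11), the masses differ by $\prec t^{0.3}$, which is small compared with $h$. In particular, no group in the interior of the range is missed. ∎

#### 2) Average Age

Consider first two successive clusters in isolation, with leading mass $\alpha$ and following mass $\beta$. Let $r$ be the largest integer below $R$ with $2^r\alpha<\alpha+\beta$. By (1), the leader is held on reaching a node exactly when the new distance $d$ is at most $r+1$. It then waits for the follower, for an expected time $d$.

Weight the stalled times by the masses. When the leader is active at distance zero, the expected remaining cost is $\alpha+\beta=\varphi(0)$. When it is active at distance $1\le k\le r$, either cluster jumps first with probability $1/2$. By induction, the cost is
$$\tfrac12\varphi(k-1)+\tfrac12(k+1)\alpha=\varphi(k).$$
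A distant pair therefore pays nothing until its distance reaches $r$, and then pays $\varphi(r)=g_R(\alpha,\beta)$ in expectation.

**Theorem 2.** *For every fixed $R\ge1$ and $\lambda>0$, with $c_R$ as in (7),*
$$\Delta_n(\pi_R)\le n+(c_R+o(1))\ln n .$$

*Proof.* We bound the expectation of
$$\int_H^{2H}W_{s_0-y}[s_0+t,s_0+t+T]\,dy.\tag{12}$$
By Lemma 6(b), the integrand is $\prec1$. Failure of the event in Lemma 7 therefore contributes $O(Ht^{-0.08+\varepsilon})$.

On that event, classify the clusters according to their groups. These groups lie in a fixed interval of length $(1+o(1))H$ w.o.p. During the next $T$ time units, displacements deviate from unit speed by $\prec\sqrt T$. Clusters whose groups are more than $\ell$ apart therefore stay more than $R$ apart w.o.p. There are three cases.

- A cluster whose group has both gaps above $\ell$ is never stalled, w.o.p.
- Clusters whose groups belong to triples contribute $O(Ht^{-0.045+\varepsilon})$ in total, by Lemma 2(a).
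- The clusters of an isolated pair follow the two-cluster dynamics until a third cluster comes within distance $R$. By Lemma 7 and (3), their expected cost until then is at most $(1+o(1))g_R(\alpha,\beta)\big(q_T(d)+O(h/\sqrt T)\big)$.

By Lemma 2(b), the expectation of (12) is at most $(c_R+o(1))HT/t$, uniformly in $s_0$. Averaging over $s_0$ gives
$$\limsup_\tau\langle\mathbb EW_u[u+t+2H,u+t+T]\rangle_\tau\le(c_R+o(1))\,T/t .$$
Cover $[0,2n]$, apart from a bounded initial part, by successive intervals $[t+2H,t+T]$. Summation gives
$$\limsup_\tau\langle\mathbb EW_u[u,u+2n]\rangle_\tau\le(c_R+o(1))\ln n .$$

By Lemma 6(b), $F_n(u)\le u+2n$ w.o.p. By Lemma 4(a), $\mathbb E(F_n(u)-u)^2=O(n^2)$. The expected stalled time between $u+2n$ and $F_n(u)$ is thus negligible, and Lemma 1 completes the proof. ∎

Letting $R\to\infty$ and restoring the time unit gives the main result.

**Corollary 1.** *For fixed $\lambda,\mu>0$, the infimum over all causal non-preemptive policies on the exponential line satisfies*
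$$\inf_\pi\Delta_n(\pi)=\frac{n+(c_*+o(1))\ln n}{\mu}\qquad(n\to\infty).$$

### C. Local Policies

#### 1) Preliminary Calculations

Information from upstream can reach a front only if it catches up while the front is stalled. The next lemma will show that this is unlikely at every node, however the front chooses where to wait.

**Lemma 8.** *Let $(A_k)$ and $(G_k)$ be independent sequences of independent unit exponentials. There is an absolute constant $\eta>0$ such that, outside an event of probability $O(n^{-2})$ determined by $(A_k)_{k\le n^{1/4}}$,*
$$\mathbb P\Big(\sum_{i\le k}G_i\le\sum_{i\le k}A_i+\sqrt k\ \text{ for all }k\in[n^{1/8},n^{1/4}]\ \Big|\ (A_k)\Big)=O(n^{-\eta}).$$

*Proof.* Let $J=\lfloor\log_4n^{1/4}\rfloor$. For $0\le j\le J$, put
$$a_j=2^{-j}\sum_{i\le4^j}(A_i-1),\qquad b_j=2^{-j}\sum_{i\le4^j}(G_i-1),$$
and let $a_{-1}=b_{-1}=0$. The variables $\zeta_j=a_j-a_{j-1}/2$ are independent, and $\mathbb Ee^{|\zeta_j|/2}$ is bounded. Since $\sum|a_j|\le2\sum|\zeta_j|$, Chernoff's bound gives a constant $L$ such that $\sum|a_j|\le LJ$ with probability $1-O(n^{-2})$. The same holds for $(b_j)$.

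When both bounds hold and $n$ is large, at least $J/4$ indices with $4^j\ge n^{1/8}$ satisfy $|a_j|\le10L$ and $|b_{j-1}|\le10L$. Condition on $(A_k)$ and reveal the $b_j$ in order. At each such index, the event $b_j-b_{j-1}/2>15L+1$ has conditional probability at least some $c>0$, by the central limit theorem. It implies $b_j>a_j+1$, which violates the required inequality at $k=4^j$. The probability in the lemma is therefore at most $O(n^{-2})+(1-c)^{J/4}$. ∎

#### 2) Average Age

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that, for all sufficiently large $n$, every local policy satisfies $\Delta_n(\pi)\ge n+n^\kappa$.*

*Proof.* Let $\kappa=\min\{1/32,\eta/3\}$, and suppose the bound fails for arbitrarily large $n$. By Lemma 1 and averaging, there are labels $u$ and $v=u+n^{1/3}$ with
$$\mathbb EW_u[u,u+n/2]+\mathbb EW_v[v,v+n/2]\le3n^\kappa .$$
Put $B=n^{2\kappa}$, and define $\sigma$ as in Lemma 3, starting from time $v$. With probability $1-o(1)$,
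$$W_u[u,u+n/2]\le B,\qquad X_v(u)>n^{1/4}+1,\qquad \sigma\le v+n/4.\tag{13}$$
Indeed, with that probability there are at most $B$ auxiliary rings and $X_v(u)$ is of order $n^{1/3}$. The difference of two independent walks, started at this distance, falls below $-B$ within time $n/4$ with probability $1-o(1)$. By the ordering of fronts, this cannot happen before $\sigma$.

We show that (13) has probability $o(1)$ under a local policy.

*Revealing the clocks.* We follow front $u$ while revealing only part of the randomness. When it is at node $x$, we maintain times $\gamma_0\le\dots\le\gamma_x$, with $\gamma_y\ge F_y(u)$ for $y\ge1$. The revealed data are the seed, the arrivals up to $\gamma_0$, clock $y-1$ up to $\gamma_y$ for $1\le y\le x$, and clock $x$ up to the current time. We maintain the property that these data determine the history of each node $y\le x$ up to $\gamma_y$.

While the front is stalled, $\gamma_x$ is the current time. When it becomes active, we freeze $\gamma_x$ and follow clock $x$ to its next ring. The packet then delivered, including its header, is already known. We set $\gamma_{x+1}$ to this time and reveal clock $x+1$ up to it.

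More data are needed only if clock $x-1$ rings, say at time $s_0$, while the front is stalled at $x\ge1$. We then make an *inquiry*. At step $k=1,2,\dots$, raise $\gamma_{x-k}$ to $s_{k-1}$. If $k=x$, this reveals further arrivals, and the inquiry ends. Otherwise it reveals a new stretch of clock $x-k-1$. If that stretch contains no ring, the inquiry ends. If it contains a ring, let $s_k$ be the last one and continue.

When the inquiry ends, all receptions of the last node examined are known. By locality, its history is determined, and then so are the histories of the following nodes. The stated property is restored.

*Long inquiries are necessary.* No revealed history contains a time stamp above $\gamma_0$. On (13), front $v$ arrives at time $\sigma$, so $\gamma_0\ge v$ by then. Some inquiry made during $[v,\sigma]$ must therefore reach the source. It continues through at least $\lfloor n^{1/4}\rfloor$ steps.

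*Long inquiries are unlikely.* Every step inspects an unrevealed stretch of a Poisson clock. We can thus write $s_k=s_0-G_1-\dots-G_k$, with unit exponentials independent of each other and of the previously revealed data. Continuing past step $k$ requires $s_k>F_{x-k}(u)$. As long as the front has been stalled for at most $B$, this implies
$$G_1+\dots+G_k\le S_{x-1}+\dots+S_{x-k}+B,$$
where the $S_y$ are its already revealed active times.

For $k\ge n^{1/8}$, we have $B\le\sqrt k$. Apply Lemma 8 with $A_k=S_{x-k}$ at every node $n^{1/4}+1<x\le n$. The exceptional events have total probability $O(1/n)$. At every other node, each inquiry is long with conditional probability $O(n^{-\eta})$.

Inquiries start at rate at most one during stalled time, so the expected number under consideration is at most $B$. The probability of (13) is therefore $O(1/n+Bn^{-\eta})=o(1)$, a contradiction. ∎

For comparison, a local policy can achieve an excess of order $\sqrt n$. Thin the arrivals to rate $\rho=n^{-1/2}$ and serve all retained packets in order. A packet inserted at time $u$ would have mean sojourn at most the stationary value $n/(1-\rho)$. The first retained arrival after $u$ does no worse. Hence (2) gives
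$$\Delta_n\le\frac1\rho+\frac n{1-\rho}=n+(2+o(1))\sqrt n.$$

## V. Numerical Results

The table evaluates (7). Its entries are asymptotic coefficients, not simulation results or bounds for a particular $n$.

| Look-back depth $R$ | $c_R$ | $c_R/c_*$ |
|---|---|---|
| 1 | 0.8270 | 1.1040 |
| 2 | 0.7581 | 1.0120 |
| 3 | 0.7501 | 1.0014 |
| 4 | 0.7492 | 1.0002 |
| $\infty$ | 0.7491 | 1 |

Sensing whether the incoming link is busy already gives a coefficient within $10.4\%$ of the centralized optimum. Each further link reduces the remaining difference by a factor of about eight.

## VI. Final Remarks

On a long line of identical exponential links, the inability to interrupt transmissions costs $(c_*+o(1))\ln n$ mean transmission times of average age. Achieving a logarithmic cost requires a node to learn about packets that have not yet reached it. One busy-or-idle signal suffices, whereas no amount of storage or header information does. The proofs of Theorems 1 and 3 do not use the law of the arrivals, so both also hold when the source can sample at will.

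Several questions remain open. The best excess of a local policy lies between $n^\kappa$ and $(2+o(1))\sqrt n$, and we have not determined its exponent. General transmission times, unequal link rates and the optimal *peak age* are not covered by these results.
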